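# Issue Selection Is Hard on Average in Large Two-Candidate Gaussian Elections, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control through issue selection, an adversary chooses which issues voters attend to in order to help a target candidate. The problem is NP-hard, but this leaves open whether typical elections are hard to control. We prove average-case hardness for two candidates, Euclidean preferences, $\ell$ issues and $n$ independent Gaussian voters, where $\ell^7\le n\le \mathrm{poly}(\ell)$. We assume polynomial hardness of Learning With Errors (LWE), which follows from worst-case quantum hardness of lattice problems.

First, suppose the voters are centered between the candidates and have a well-conditioned covariance. Then every polynomial-time algorithm has negligible probability of maximizing support, or even of coming within $\sqrt n/\ell$ votes of the maximum. Second, suppose the rival has an explicit, narrowly calibrated advantage. Then a winning set of issues exists with probability $1-o(1)$, yet every polynomial-time algorithm has negligible probability of finding one. Neither distribution contains a planted solution.

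## 1 Introduction

The study of election control began with the hope that an election which can be subverted in principle might be protected by the cost of computing how [1]. The standing objection is that NP-hardness concerns only specially constructed elections, and a long line of work shows that such protection often disappears when votes are random [17]. A convincing barrier requires a natural distribution on which control is almost always possible and almost never feasible.

We look for such a barrier in the model of Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik [13]. An adversary selects a subset of the issues, which we call an *agenda*, and each voter supports the candidate who is closer on those issues. Lu et al. prove that electing a target candidate and maximizing its support are both NP-hard, already with two candidates. In their experiments with Gaussian positions, however, a greedy heuristic is close to optimal.

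To see what is at stake, consider two candidates placed symmetrically about the center of a Gaussian electorate with $n$ voters and $\ell$ issues. Every fixed agenda gives a fair race, decided by about $\sqrt n$ votes. The best agenda gives a lead of order $\sqrt{n\ell}$. Nobody has hidden this agenda in the data. Can an adversary who knows every opinion find it?

We show that the answer is no for large electorates, $\ell^7\le n\le\mathrm{poly}(\ell)$, under the LWE assumption. First, in the symmetric election just described, with any well-conditioned covariance, no efficient algorithm comes within $\sqrt n/\ell$ votes of the maximum support, except with negligible probability (Theorem 5). Second, deciding whether the target can overcome a random number of partisans is hard on average (Corollary 6). Finally, we give an explicit distribution in which the target trails in expectation under every agenda and can almost always be made to win, but every efficient adversary almost always fails to make it win (Theorem 7). In this last result the rival's advantage must lie in a narrow window.

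The proofs rest on one observation. A vote is a step function, so a nearly optimal agenda has an excess of voters who only barely support the target. We call such an agenda *sharp*. There are few nearly optimal agendas, and they remain nearly optimal when a few voters are resampled. An algorithm that finds one will therefore sometimes find the same one again after resampling. We show that reproducing a sharp agenda in this way breaks LWE.

### 1.1 Related Work

Our results connect work on election control with work on the average-case hardness of perceptrons.

**Election Control and Typical Instances.** Bartholdi, Tovey and Trick [1] introduced the complexity of control. The model of Lu et al. [13] has been followed by models in which the adversary reweights issues [4] or changes perceptions of a candidate [20]. The hardness results in these papers are worst-case. For strategic voting, Conitzer and Sandholm [2], Friedgut et al. [5], and Mossel and Rácz [14] establish general obstacles to average-case hardness. Their theorems concern misreported ballots and do not cover issue selection.

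**Perceptrons and Lattices.** With two candidates, each voter is a one-sided linear constraint on a 0/1 vector. Maximizing support is thus an asymmetric binary perceptron problem. Vafa and Vaikuntanathan [19] derive hardness of the *symmetric* perceptron, with many more variables than constraints, from worst-case lattice problems. They ask whether the asymmetric perceptron admits a similar result. Theorem 5 gives one for its overconstrained maximization version with 0/1 weights, though not for their satisfiability version.

Diakonikolas, Kane and Ren [3], Tiegel [18], and Huang and Juba [11] prove lattice-based hardness of agnostically learning Gaussian halfspaces. Their reductions plant a hidden direction, so they do not rule out an algorithm that is optimal on unplanted data. Gong et al. [8] show that *stable* algorithms cannot reliably find isolated perceptron solutions. Our results are conditional, but apply to all polynomial-time algorithms.

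We borrow several tools. Lossy LWE matrices come from Goldwasser et al. [7], and the lifting of uniform residues to Gaussians is used by Gupte, Vafa and Vaikuntanathan [9]. The correlation between a halfspace and a periodic function drives [3]. Running an algorithm on correlated inputs is standard in lower bounds for stable algorithms [6, 10], and asking for identical outputs resembles replicability [12]. What we add is a proof that unplanted optima carry a high-frequency signal, and a reduction that erases this signal and restores it from LWE samples.

## 2 Issue Selection in Random Elections

There are $\ell$ issues, a target candidate $c_1\in\mathbb R^\ell$, and a rival $c_2\in\mathbb R^\ell$. We identify an agenda with its indicator vector $x\in\{0,1\}^\ell\setminus\{0\}$ and write $|x|$ for its size. A voter $v\in\mathbb R^\ell$ votes for the candidate who is closer in Euclidean distance on the selected issues. Thus $v$ votes for $c_1$ when
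$$\sum_t x_t\,(c_{1t}-c_{2t})\Big(v_t-\frac{c_{1t}+c_{2t}}2\Big)>0 .$$
Following [13], Issue Selection Control (ISC) asks whether some agenda makes $c_1$ the plurality winner. Max Support asks for an agenda maximizing the number of votes for $c_1$.

We fix $c_1=\mathbf 1$ and $c_2=-\mathbf 1$, and consider two distributions.

**Definition 1 (Balanced election).** There are $n$ independent voters from $N(0,\Gamma)$. The matrix $\Gamma$ is computable in time $\mathrm{poly}(\ell)$ and satisfies $I\preceq\Gamma\preceq KI$ for a constant $K$.

**Definition 2 (Underdog election).** There are $n$ independent voters from $N(-\mu\mathbf 1,I)$, where $\mu>0$, and $L$ further *partisans* located at $c_2$.

We set $\mu=0$ in the first model and $\Gamma=I$ in the second. In both, let $a_j$ be the position of random voter $j$ minus its mean. Then $A=(a_1,\dots,a_n)$ has law $\nu^n$, where $\nu=N(0,\Gamma)$. For a function $F$ on $\mathbb R^\ell$, write $F[A]=\sum_jF(a_j)$, and write $\mathbb EF$ for its mean under $\nu$. The vote and the margin of the random voters are
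$$f_x(a)=\operatorname{sign}(a\cdot x-\mu|x|),\qquad M_x(A)=f_x[A].$$
Let $M^*(A)=\max_xM_x(A)$.

Throughout, $\ell\to\infty$, and $n=n(\ell)$ is efficiently computable with $\ell^7\le n\le\mathrm{poly}(\ell)$. *Efficient* means randomized polynomial time. A quantity is *negligible* if it is $\ell^{-\omega(1)}$, and an event has *overwhelming probability* if its complement has negligible probability. Inequalities are asserted for large $\ell$, and constants may depend on $K$. By Hoeffding's inequality and a union bound, with overwhelming probability
$$|M_x-\mathbb EM_x|\le2\sqrt{n\ell}\quad\text{for all }x. \tag{1}$$

**Assumption (LWE).** Let a dimension $d\ge\ell^{\Omega(1)}$, a prime $q$, and a noise level $\alpha\le1/\ell$ be efficiently computable, with $d,q\le\mathrm{poly}(\ell)$ and $\alpha q\ge\sqrt d$. Draw $H\in\mathbb Z_q^{d\times\ell}$ and $s\in\mathbb Z_q^d$ uniformly, and draw $e\sim N(0,\alpha^2I)$. For every such choice of parameters, every efficient algorithm has negligible advantage in distinguishing
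$$(H,\ H^{\top}s/q+e\bmod 1)\quad\text{from}\quad(H,u),$$
where $u$ is uniform in $[0,1)^\ell$.

If this assumption fails, then a polynomial-time quantum algorithm approximates the lattice problems GapSVP and SIVP within the polynomial factor $\tilde O(d/\alpha)$ on all $d$-dimensional lattices, for infinitely many $d$ [15, 16]. By a hybrid argument, the assumption extends to polynomially many independent pairs $(s,e)$ sharing one $H$.

As usual for Gaussian inputs, algorithms read polynomially many bits of each number, and we describe the reduction over the reals. All its sampling steps can be carried out to this precision with negligible error.

## 3 Sharp Agendas

This section develops a hardness criterion that applies to both models. It has an efficiently computable parameter $k$ with $\ell^{\Omega(1)}\le k\le\ell$, which we choose in each application. Put
$$\rho=\frac{k^{1/4}}{\sqrt n},\qquad \Delta=\frac{\sqrt n}{\ell},\qquad D=8n^{1/4}\ell^{5/8}.$$
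Since $n\ge\ell^7$, we have $D=o(\Delta)$.

### 3.1 Counting Narrow Votes

Let $\theta_0=\ln\ell$, and define
$$h(y)=\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}\sin(\theta y)\,d\theta,\qquad h_x(a)=h(a\cdot x),\qquad \tau_x=\frac1{\theta_0\sqrt{x^\top\Gamma x}} .$$
The function $h$ is odd and concentrated near zero, so $h_x[A]$ compares narrow supporters with narrow opponents. Note that $1/(\theta_0\sqrt{K\ell})\le\tau_x\le1/\theta_0$.

**Definition 3 (Sharp agenda).** An agenda $x$ is *sharp* for $A$ if
$$h_x[A]\ge w_x:=\sqrt n\,k^{-1/8}\big(1+\sqrt k\,\tau_x\big).$$

**Lemma 1.** *There is a constant $c>0$ such that, for distinct agendas $x,y$ and $a\sim\nu$:*

1. *$\mathbb Eh_x^2\le4\tau_x$ and $\mathbb E[h_x(a)\operatorname{sign}(a\cdot x)]\ge\tau_x/2$;*
2. *$|\mathbb E[h_x(a)\operatorname{sign}(a\cdot y)]|\le e^{-\theta_0^2/4}$;*
3. *$\mathbb E[\operatorname{sign}(a\cdot x)\operatorname{sign}(a\cdot y)]\le1-c/\sqrt\ell$.*

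*Proof.* We have $|h(y)|\le\min\{1,2/(\theta_0|y|)\}$, so $\int h^2\le8/\theta_0$. Multiplying by the maximum density of $a\cdot x$ gives the first bound. For standard normal $z$, integrating by parts twice gives
$$\mathbb E[\operatorname{sign}(z)\sin(\omega z)]=\sqrt{2/\pi}\,/\omega+O(\omega^{-2}).$$
Set $\omega=\theta\sqrt{x^\top\Gamma x}$ and average over $\theta$. The result is $(\sqrt{2/\pi}\,\ln2+o(1))\tau_x\ge\tau_x/2$.

Since $\Gamma\succeq I$, the variance of $a\cdot x$ given $a\cdot y$ is at least $\min_t\|x-ty\|^2$. If $x$ has an issue outside $y$, this is at least $1$. Otherwise one issue lies in both agendas and another lies only in $y$, so it is at least $\min_t((1-t)^2+t^2)=1/2$. Hence $|\mathbb E[\sin(\theta\,a\cdot x)\mid a\cdot y]|\le e^{-\theta^2/4}$, which gives part 2.

The same variance bound shows that the angle $\vartheta$ between $\Gamma^{1/2}x$ and $\Gamma^{1/2}y$ satisfies $\sin^2\vartheta\ge1/(2K\ell)$. The expectation in part 3 equals $1-2\vartheta/\pi$. ∎

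### 3.2 Replacing a Few Voters

Let $\psi:\mathbb R^\ell\to[-1,1]$ be odd. Then $(1+\psi)\nu$ is a probability distribution. To sample from it, draw $b\sim\nu$ and output $b$ with probability $(1+\psi(b))/2$, and $-b$ otherwise.

The *$(\psi,r)$-replacement* of $A$ replaces each voter independently, with probability $r$, by a fresh sample from $(1+\psi)\nu$.

**Lemma 2.** *Let $B$ be the $(\psi,r)$-replacement of $A$, where $\psi$ is fixed and $r\le2\ell^{1/4}/\sqrt n$.*

1. *If $A\sim\nu^n$, the density of $B$ with respect to $\nu^n$ is at most $\exp(r\,\psi[B])$.*
2. *Fix $A$ and at most $2^\ell$ functions $F$ with values in $[-1,1]$. With probability at least $1-e^{-\ell}$, all of them satisfy*
$$\big|F[B]-(1-r)F[A]-rn\,\mathbb E[F(1+\psi)]\big|\le D .$$

*Proof.* The density is $\prod_j(1+r\psi(b_j))$, which gives part 1.

The expression in part 2 is a sum of independent centered variables bounded by $2$. Their total variance is at most $4rn\le V:=8\sqrt n\,\ell^{1/4}$. We have $D^2=8V\ell$ and $D\le V$, so Bernstein's inequality bounds each failure probability by $2e^{-2.4\ell}$. Take a union bound. ∎

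### 3.3 Reduction from LWE

Put $\varphi=2\rho/(1+\rho)$. Let $A\sim\nu^n$, and let $A'$ be its $(0,\varphi)$-replacement. Thus $A'$ simply resamples a small fraction of the voters, and it also has law $\nu^n$.

**Theorem 3.** *Assume LWE. For every efficient algorithm $\mathcal A$, run twice with independent coins,*
$$P:=\Pr[\mathcal A(A)=\mathcal A(A')\text{ and }\mathcal A(A)\text{ is sharp for }A]$$
*is negligible.*

*Proof.* Suppose that $P\ge\ell^{-\kappa}$ for an integer $\kappa\ge1$ and infinitely many $\ell$. Take $d=\lceil k^{1/10}\rceil$, $\alpha=\ell^{-\kappa-1}/n$, and a prime $q\in[\sqrt d/\alpha,\,2\sqrt d/\alpha]$.

We resample in two stages. The first erases the sharpness of the algorithm's output, and the second restores it using the LWE challenge.

**[Step 1: Lifting residues to voters.]** Given $u\in[0,1)^\ell$, draw $\theta$ uniformly from $[\theta_0,2\theta_0]$, put $T=2\pi/\theta$, and draw $b'\sim N(0,\Gamma-I)$. For each issue $t$, draw $\gamma_t$ from the coset $Tu_t-b'_t+T\mathbb Z$ with probability proportional to $e^{-\gamma_t^2/2}$. Call $b=b'+\gamma$ the *lift* of $u$. Since agendas are integer vectors,
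$$\sin(\theta\,b\cdot x)=\sin(2\pi\,u\cdot x)\quad\text{for every agenda }x. \tag{2}$$

Suppose $u$ is uniform, and let $\phi$ be the standard normal density. Given $\theta$ and $b'$, the $\gamma_t$ are independent with density
$$\frac{\phi(\gamma)}{T\sum_{m\in\mathbb Z}\phi(\gamma+mT)}=\phi(\gamma)\big(1+O(e^{-\theta^2/2})\big),$$
by Poisson summation. Thus $(\theta,b)$ is within negligible statistical distance of an independent pair with $b\sim\nu$.

**[Step 2: The distinguisher.]** On input $H,u_1,\dots,u_n$, proceed as follows.

1. Draw $A\sim\nu^n$ and compute $x=\mathcal A(A)$.
2. Let $B$ be the $(-h_x,\rho)$-replacement of $A$.
3. Form $\tilde A$ from $B$ by replacing each voter $j$ independently with probability $\rho/(1+\rho)$. The new voter is the lift of $u_j$ with probability $(1+\sin(2\pi\,u_j\cdot x))/2$, and the negative of that lift otherwise.
4. Accept if $x$ is sharp for $A$ and $\mathcal A(\tilde A)=x$.

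**[Step 3: Uniform inputs.]** Condition on $A$ and $x$. By (2), the voters inserted in line 3 have law $(1+h_x)\nu$, up to negligible error. Each voter of $\tilde A$ comes from line 3 with probability $\rho/(1+\rho)=\varphi/2$. It comes from line 2, with law $(1-h_x)\nu$, with probability $\rho(1-\varphi/2)=\varphi/2$.

The two biases cancel. So, up to negligible error, $\tilde A$ is a $(0,\varphi)$-replacement of $A$, whatever $x$ is. The acceptance probability is therefore within a negligible amount of $P$.

**[Step 4: LWE inputs.]** Now $u_j=H^\top s_j/q+e_j\bmod1$, and
$$u_j\cdot x\equiv s_j\cdot(Hx)/q+e_j\cdot x\pmod 1 .$$
In the sign probabilities of line 3, drop the term $e_j\cdot x$. Since $x$ is independent of the $e_j$, this changes the acceptance probability by at most
$$\pi\sum_j\mathbb E|e_j\cdot x|\le\pi n\alpha\sqrt\ell=o(\ell^{-\kappa}).$$

Fix $H$, all $s_j$ and $e_j$, and the coins of lines 3 and 4. These are independent of $(A,x,B)$. The output $\mathcal A(\tilde A)$ is now a function of $B$ and of $Hx\bmod q$, which has at most $q^d$ values. Hence it belongs to a set $\mathcal L(B)$ of at most $q^d$ agendas that depends only on $B$. Acceptance requires that $x\in\mathcal L(B)$ and that $x$ is sharp for $A$.

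If $x$ is sharp for $A$, then Lemmas 1 and 2 give, with overwhelming probability,
$$h_x[B]\ge(1-\rho)w_x-4\rho n\tau_x-D\ge w_x/2 .$$
For a *fixed* agenda $y$, let $B_y$ be the $(-h_y,\rho)$-replacement of $A$. By Lemma 2, its density on the set $\{h_y[\,\cdot\,]\ge w_y/2\}$ is at most $e^{-\rho w_y/2}\le e^{-k^{1/8}/2}$. Splitting according to the value $y$ of $x$, and dropping the condition $x=y$, we get
$$
\begin{aligned}
\Pr\big[x\in\mathcal L(B),\ h_x[B]\ge w_x/2\big]
&\le\sum_y\Pr\big[y\in\mathcal L(B_y),\ h_y[B_y]\ge w_y/2\big]\\
&\le e^{-k^{1/8}/2}\sum_y\Pr_{B\sim\nu^n}[y\in\mathcal L(B)]\\
&\le q^d\,e^{-k^{1/8}/2}.
\end{aligned}
$$
This is negligible, because $d\ln q=O(k^{1/10}\ln\ell)$.

The distinguisher thus accepts LWE inputs with probability $o(\ell^{-\kappa})$. Together with Step 3, this contradicts the assumption. ∎

We now turn Theorem 3 into a statement about search. Let $M_0(A)$ be either a number depending only on $\ell$, or $M^*(A)-2\Delta$. Define
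$$\mathcal S(A)=\{x:M_x(A)\ge M_0(A)\},\qquad \mathcal S^+(A)=\{x:M_x(A)\ge M_0(A)-\Delta\}.$$

**Corollary 4.** *Assume LWE. Suppose that*

- *(i) $\mathbb E|\mathcal S^+(A)|\le\mathrm{poly}(\ell)$, and*
- *(ii) with overwhelming probability, every agenda in $\mathcal S(A)$ is sharp for $A$.*

*Then every efficient algorithm finds an element of $\mathcal S(A)$ with negligible probability.*

*Proof.* By (1) and Lemma 2, with overwhelming probability every margin changes by at most $2\varphi\sqrt{n\ell}+D\le2D$ between $A$ and $A'$. The same then holds for $M_0$. As $4D\le\Delta$, we get $\mathcal S(A)\subseteq\mathcal S^+(A')$.

Let $\mathcal O$ record which voters are resampled, together with the positions of the others. Given $\mathcal O$, the electorates $A$ and $A'$ are independent and identically distributed. Put
$$p_x=\Pr[\mathcal A(A)=x,\ x\in\mathcal S(A),\ x\text{ sharp for }A\mid\mathcal O],\qquad p_x^+=\Pr[x\in\mathcal S^+(A')\mid\mathcal O].$$
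By (ii) and the inclusion above, the success probability of $\mathcal A$ exceeds $\mathbb E\sum_xp_xp_x^+$ by a negligible amount. By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_xp_xp^+_x\Big)^2\le\Big(\mathbb E\sum_xp_x^2\Big)\Big(\mathbb E\sum_xp_x^+\Big)\le P\cdot\mathbb E|\mathcal S^+(A)| .$$
This is negligible by Theorem 3 and (i). ∎

## 4 Balanced Elections

We first apply the criterion to elections in which neither candidate has any advantage.

### 4.1 Maximizing Support

**Theorem 5.** *Assume LWE, and let $\ell^7\le n\le\mathrm{poly}(\ell)$. In a balanced election, every efficient algorithm has negligible probability of finding an agenda whose support is within $\sqrt n/\ell$ votes of the maximum.*

*Proof.* Take $k=\ell$ and $M_0=M^*-2\Delta$. The support of $x$ is $(n+M_x)/2$, so the agendas in question form $\mathcal S(A)$. We verify the two conditions of Corollary 4.

Let $U_x$ be the set of electorates in which $x$ is the unique optimal agenda. These sets are disjoint, so $\sum_x\nu^n(U_x)\le1$. We bound the probability of an event by showing that a suitable replacement usually moves it into $U_x$.

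**[Step 1: There are few nearly optimal agendas.]** Fix $x$, and suppose that $x\in\mathcal S^+(A)$ and $M_x(A)\le2\sqrt{n\ell}$. Let $B$ be the $(f_x,r)$-replacement of $A$, where $r=C/\sqrt{n\ell}$ for a large constant $C$. By Lemmas 1 and 2, with probability at least $1/2$,
$$M_x(B)-M_y(B)\ge-3\Delta+rnc/\sqrt\ell-2D=(Cc-3)\Delta-2D>0$$
for all $y\ne x$, and also $M_x(B)\le3\sqrt{n\ell}$. On such electorates the density of $B$ is at most $e^{3C}$. Therefore
$$\Pr\big[x\in\mathcal S^+(A),\ M_x(A)\le2\sqrt{n\ell}\big]\le2e^{3C}\nu^n(U_x).$$
Sum over $x$ and use $\Pr[M_x>2\sqrt{n\ell}]\le e^{-2\ell}$. This gives
$$1\le\mathbb E|\mathcal S^+(A)|\le2e^{3C}\Pr[\text{the optimum is unique}]+o(1), \tag{3}$$
which proves (i).

**[Step 2: The optimal margin is large.]** We claim that $M^*\ge c_0\sqrt{n\ell}$ with overwhelming probability, for a constant $c_0>0$.

Let $G=n^{-1/2}\sum_ja_j$, and let $x$ select the issues with $G_t>0$. Then $G\cdot x=\sum_t\max\{G_t,0\}$ has mean at least $\ell/\sqrt{2\pi}$. It is a $\sqrt{K\ell}$-Lipschitz function of a standard Gaussian vector, so it is at least $\ell/3$ except with probability $e^{-\Omega(\ell)}$.

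Condition on such a $G$. The residuals $a_j-G/\sqrt n$ are independent of $G$. Hence the numbers $a_j\cdot x/\sqrt{x^\top\Gamma x}$ have the joint law of $z_j-\bar z+\beta$, where the $z_j$ are independent standard normals, $\bar z$ is their average, and $\beta\ge\beta_0:=\frac13\sqrt{\ell/(Kn)}$.

Except with probability $e^{-\Omega(\ell)}$ we have $\bar z\le\beta_0/2$, and then $M_x\ge\sum_j\operatorname{sign}(z_j+\beta_0/2)$. This sum has mean $\Omega(\sqrt{n\ell})$, so the claim follows from Hoeffding's inequality.

**[Step 3: Nearly optimal agendas are sharp.]** Fix $x$, and write $\tau=\tau_x$. Let $E_x$ be the event that $x\in\mathcal S(A)$, that $M_x(A)\ge\frac12c_0\sqrt{n\ell}$, and that $x$ is not sharp. By Step 2, it suffices to show that $\sum_x\Pr[E_x]$ is negligible.

We use a replacement that trades some ordinary supporters for a larger number of narrow ones. Let
$$\psi=\tfrac12\big(h_x-\tfrac\tau8f_x\big).$$
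By Lemma 1, $\mathbb E\psi^2=O(\tau)$, and for every $y\ne x$,
$$\mathbb E[\psi(f_x-f_y)]\ge\tfrac12\big(\tfrac\tau2-e^{-\theta_0^2/4}-\tfrac\tau4\big)\ge\tfrac\tau{10}.$$
Since $\tau\sqrt\ell=\Omega(1/\ln\ell)$, each of $w_x$, $\rho n\tau$ and $D$ is $o(\tau\sqrt{n\ell})$, while $\Delta=o(\rho n\tau)$. In particular, on $E_x$ we have $\psi[A]\le-(c_0/32-o(1))\,\tau\sqrt{n\ell}$.

Let $B$ be the $(\psi,\rho)$-replacement of an electorate $A\in E_x$. By Lemma 2, with probability at least $1/2$,
$$M_x(B)-M_y(B)\ge-2\Delta+\rho n\tau/10-2D>0\quad\text{for all }y\ne x,$$
$$\psi[B]\le(1-\rho)\psi[A]+\rho n\,\mathbb E\psi^2+D\le-\tfrac{c_0}{64}\,\tau\sqrt{n\ell}.$$
The first line says that $B\in U_x$. By the second line and Lemma 2, the density of $B$ on these electorates is at most $\exp(-\Omega(\ell^{1/4}/\ln\ell))$. Thus
$$\Pr[E_x]\le2\exp\big(-\Omega(\ell^{1/4}/\ln\ell)\big)\,\nu^n(U_x).$$
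Summing over $x$ proves (ii). ∎

For very large electorates, Theorem 5 determines the exponent of the achievable additive error. Given $\varepsilon>0$, take $n=\ell^{C}$ for an integer $C\ge\max\{7,1/\varepsilon\}$. Under LWE, an error of $n^{1/2-\varepsilon}$ votes is then out of reach. By (1), every agenda has error $O(n^{1/2+\varepsilon})$. In particular, every agenda has approximation ratio $1-o(1)$, so a ratio near one is compatible with hardness on almost every instance.

### 4.2 Deciding Whether Control Is Possible

The decision problem inherits average-case hardness, in the weaker sense that every efficient algorithm errs on an inverse-polynomial fraction of instances.

**Corollary 6.** *Assume LWE. To a balanced election with $\Gamma=I$, add $L$ partisans, with $L$ uniform in $\{0,\dots,n\}$. No efficient algorithm decides ISC on this distribution with error at most $n^{-2}$ for all large $\ell$ and all $\ell^7\le n\le2\ell^7$. This holds whether ties are broken for or against the target.*

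*Proof.* Suppose there is such an algorithm, and take $n=\ell^7$. Run it for every $L$, on $A$ and on each of the $\ell$ elections obtained by deleting one issue. All answers are correct with probability at least $1-(\ell+1)(n+1)/n^2=1-o(1)$. The optimal margins of these elections are positive with overwhelming probability, so the answers determine them.

By (3), the optimum of $A$ is unique with probability bounded away from zero. In that case it consists of exactly those issues whose deletion lowers the optimal margin. We have found it with constant probability, contradicting Theorem 5. ∎

## 5 Underdog Elections

In a balanced election it is easy merely to win, as Step 2 above shows. We now give the rival an advantage that can almost always be overcome, but not efficiently.

Fix a constant $b\ge2$, and set
$$k=\lfloor\ell^{1/1000}\rfloor,\qquad\Lambda=\ln(e\ell/k),\qquad R=\sqrt{2\Lambda},\qquad\eta=b\ln k,$$
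$$\mu=\sqrt{\frac{\pi}{2n}}\Big(R-\frac2R\Big),\qquad L=\sqrt n\;\frac{2k-\eta}{R\sqrt k}. \tag{4}$$
We take $b$ rational, and round $L$ by at most $2$ to an integer with $n+L$ odd. The election then cannot be tied, and an agenda $x$ wins exactly when $M_x\ge L$.

**Theorem 7.** *Let $\ell^7\le n\le\mathrm{poly}(\ell)$, and consider the underdog election with parameters (4).*

1. *Assuming LWE, every efficient algorithm finds a winning agenda with negligible probability.*
2. *Unconditionally, a winning agenda exists with probability $1-o(1)$.*

Both parts use the following notation. For $|x|=s$, put $\zeta_x=f_x-\mathbb Ef_x$, so that $|\zeta_x|\le2$ and $\mathbb E\zeta_x^2\le1$. We have $\mathbb Ef_x=-\sqrt{2/\pi}\,\mu\sqrt s+O(\mu^3s^{3/2})$. Thus $x$ wins exactly when $\zeta_x[A]\ge z_s\sqrt n$, where
$$z_s:=\frac{L-n\,\mathbb Ef_x}{\sqrt n}=\frac{2k-\eta}{R\sqrt k}+\Big(R-\frac2R\Big)\sqrt s+o(1/\ell). \tag{5}$$
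Note that $z_s^3=o(\sqrt n)$, uniformly in $s\le\ell$.

### 5.1 Winning Agendas Are Hard to Find

*Proof of Theorem 7, part 1.* We apply Corollary 4 with $M_0=L$.

**[Step 1: There are few nearly winning agendas.]** By Hoeffding's inequality,
$$\mathbb E|\mathcal S^+(A)|\le Q:=\sum_{s=1}^\ell\binom\ell s\exp\big(-(z_s-1/\ell)^2/2\big).$$
For $1\le t\le\sqrt\ell$, let $R_t=\sqrt{2\ln(e\ell/t^2)}$ and $F(t)=tR_t$. Then
$$\binom\ell s\le e^{F(\sqrt s)^2/2},\qquad F'(t)=R_t-\frac2{R_t}\ge0,\qquad F''(t)\le-\frac2{tR_t}.$$
The tangent to $F$ at $\sqrt k$ is $F_1(t)=2\sqrt k/R+(R-2/R)t$, and $F_1\ge F$ by concavity. By (5), $z_s-1/\ell\ge F_1(\sqrt s)-\varepsilon$, where $\varepsilon=2\eta/(R\sqrt k)$.

If $s\le4k$, then $\varepsilon\le F(\sqrt s)\le2R\sqrt k$. The $s$-th term of $Q$ is therefore at most $e^{\varepsilon F(\sqrt s)}\le e^{4\eta}=k^{4b}$.

For $s>4k$, use that $F_1-F$ increases beyond $\sqrt k$. By the bound on $F''$, its value at $2\sqrt k$ is at least $\sqrt k/(2R)\ge\varepsilon$. So each of these terms is at most $1$. Hence $Q\le\mathrm{poly}(\ell)$, which proves (i).

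**[Step 2: Winning agendas are sharp.]** Fix $x$ with $|x|=s$, and write $\tau=\tau_x=1/(\theta_0\sqrt s)$. The vote $f_x(a)$ differs from $\operatorname{sign}(a\cdot x)$ with probability $O(\mu\sqrt s)=o(\tau)$. By Lemma 1, $\mathbb E[\zeta_xh_x]\ge\tau/3$, and so
$$\mathbb E\big(\zeta_x-h_x/12\big)^2\le1-\tau/18+\tau/36=1-\tau/36 .$$
Apply the exponential Markov inequality to $\zeta_x[A]-h_x[A]/12$ with parameter $\lambda=z_s/\sqrt n$. Since $n\lambda^3=o(1)$,
$$\Pr[x\text{ wins and is not sharp}]\le\exp\Big(-\frac{z_s^2}2-\frac{z_s^2\tau}{72}+\frac{z_sw_x}{12\sqrt n}+o(1)\Big).$$
By (5), $z_s\ge\sqrt k/R+\sqrt s$. It follows that
$$z_s\tau\ge\frac{\sqrt k\,\tau}R+\frac1{\theta_0},\qquad z_s^2\tau\ge\frac{2\sqrt k}{R\theta_0}.$$
The first bound gives $w_x/\sqrt n=o(z_s\tau)$. Summing over $x$, the probability that some winning agenda is not sharp is at most $Q\exp(-\Omega(\sqrt k/(R\theta_0)))$. This is negligible, which proves (ii). ∎

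### 5.2 Winning Agendas Exist

*Proof of Theorem 7, part 2.* Increasing $b$ only removes partisans, so we may take $b=2$. We consider only agendas of size $k$. Disjoint agendas win independently, so the main task is to show that a winning agenda rarely meets another one.

**[Step 1: The first moment.]** Write $z=z_k$ and $\lambda=z/\sqrt n$. By (5),
$$z\le R\sqrt k,\qquad z^2/2=k\Lambda-2\ln k+o(1).$$
Let $p$ be the probability that a given agenda wins. Since $z^3=o(\sqrt n)$, the de Moivre–Laplace estimate for binomial tails gives $p=\Theta(e^{-z^2/2}/z)$. Since $k^2=o(\ell)$, Stirling's formula gives $\binom\ell k=\Theta(e^{k\Lambda}/\sqrt k)$. Hence the expected number of winning agendas is
$$N_0=\binom\ell kp=\Omega(k/R)\to\infty .$$

**[Step 2: Overlapping winners.]** Fix an agenda $x$ and a subset $J$ of its issues, of size $i\in[1,k-1]$. Put
$$\sigma=\frac ik,\qquad \xi=\frac2\pi\arcsin\sigma,\qquad\delta=\frac{\sigma-\xi}{2\xi},\qquad j=\min\{i,k-i\}.$$
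Since $2\sigma/\pi\le\xi<\sigma$, we have $0<\delta<1$. The number of agendas $y$ that meet $x$ exactly in $J$ is
$$N=\binom{\ell-k}{k-i}\le e^{(k-i)\Lambda}\Big(\frac k{k-i}\Big)^{k-i}\le e^{(k-i)\Lambda}k^j .$$
Let $P_J$ be the probability that $x$ and at least one such $y$ both win.

Let $a_J$ be the restriction of $a$ to $J$, and put $m(a)=\mathbb E[e^{\lambda\zeta_x}\mid a_J]$. By symmetry, $m$ is also the conditional expectation of $e^{\lambda\zeta_y}$ given all coordinates in $x$.

Condition on every voter's positions on the issues in $x$. By the exponential Markov inequality and a union bound, some $y$ wins with probability at most $Y:=Ne^{-z^2}\prod_{t=1}^n m(a_t)$. This probability is then also at most $\min\{1,Y\}\le Y^\delta$. The indicator that $x$ wins is at most $e^{\lambda\zeta_x[A]-z^2}$. Multiplying and taking expectations,
$$P_J\le N^\delta e^{-(1+\delta)z^2}\big(\mathbb E\,m^{1+\delta}\big)^n .$$

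Given $a_J$, the variables $\zeta_x$ and $\zeta_y$ are independent and identically distributed. Therefore
$$\mathbb E\big[\mathbb E[\zeta_x\mid a_J]^2\big]=\mathbb E[\zeta_x\zeta_y]=\xi+O(\mu\sqrt k).$$
Expanding to second order in $\lambda$, and using $n\lambda^3=o(1)$ and $z^2\mu\sqrt k=o(1)$, we obtain
$$\big(\mathbb E\,m^{1+\delta}\big)^n\le\exp\big((1+\delta)(1+\delta\xi)z^2/2+o(1)\big).$$
Since $(1+\delta)\xi=(\sigma+\xi)/2$, it follows that
$$
\begin{aligned}
P_J&\le2e^{-z^2/2}\Big[N\exp\Big(-\Big(1-\frac{\sigma+\xi}2\Big)\frac{z^2}2\Big)\Big]^\delta\\
&\le4e^{-z^2/2}\,k^{j+2}\exp\Big(-k\Lambda\,\frac{(\sigma-\xi)^2}{4\xi}\Big).
\end{aligned}
$$

We claim that $(\sigma-\xi)^2/(4\xi)\ge\min\{\sigma,1-\sigma\}/110$. If $\sigma\le1/2$, convexity of $\arcsin$ gives $\xi\le2\sigma/3$, which suffices. If $\sigma\ge1/2$, then $\arccos\sigma\ge\sqrt{2(1-\sigma)}$ gives
$$\sigma-\xi=\tfrac2\pi\arccos\sigma-(1-\sigma)\ge0.193\sqrt{1-\sigma},$$
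which suffices because $\xi\le1$.

As $\Lambda\ge999\ln k$, we conclude that $P_J\le4e^{-z^2/2}k^{2-8j}$. There are at most $2k^j$ sets $J$ for each value of $j$. Hence
$$\sum_JP_J=O\big(e^{-z^2/2}k^{-5}\big)=O(zk^{-5})\,p=o(p).$$

**[Step 3: The second moment.]** Let $Z$ count the winning agendas of size $k$ that meet no other winning agenda of size $k$. By Step 2, $\mathbb EZ=(1-o(1))N_0$. Any two agendas counted by $Z$ are disjoint, and two disjoint agendas both win with probability $p^2$. So $\mathbb EZ^2\le N_0^2+N_0$, and
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=1-o(1).\qquad∎$$

## 6 Conclusion

Under LWE, the hardness of control through issue selection survives when there are only two candidates and a large electorate is drawn independently from a Gaussian distribution. Maximizing support is infeasible on almost every balanced election. At a calibrated disadvantage, winning is almost always possible and almost never feasible.

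This protection concerns close races. We do not rule out a constant-factor approximation of the optimal margin, and Theorem 7 covers only a narrow window of leads. The results are asymptotic, and we have not optimized the exponents. The reduction also needs real-valued positions, so the average-case complexity of binary issues remains open.
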